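# A Short Proof That Vector Quantization–Based Classifiers Converge to the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghavan, Mavridis, Johansson and Baras (2026) give conditions under which a classifier that votes within the cells of a vector quantizer approaches the Bayes classifier. Their theorem covers the estimated posterior, the decision rule and the empirical loss. We derive all three conclusions, almost surely and under the same conditions, from the binomial generating function and Fatou's lemma. The argument uses no law of large numbers, quoted concentration inequality, union bound over cells, or bound on the densities. The claim about the decision rule must exclude the points at which both labels are optimal, as we show by example.

**Keywords:** Vector quantization, Partitioning classifiers, Strong consistency.

## 1. Introduction

Vector Quantization (VQ) represents a domain by finitely many codevectors, each responsible for one cell (Gersho and Gray, 1992). Attaching a label to each cell gives a classifier. Such classifiers are used, for instance, to estimate the switching regions of a hybrid system (Mavridis and Johansson, 2025).

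Their risk has been studied extensively (Baras and LaVigna, 1991; Devroye et al., 1996). Lugosi and Nobel (1996) treat data-dependent partitions by controlling their combinatorial complexity. For Voronoi cells drawn from an independent sample, Györfi and Weiss (2021) apply Hoeffding's inequality to every union of cells. These risk results hold for arbitrary distributions, but convergence of the risk does not imply almost everywhere convergence of the decisions (Olshen, 2007). For pointwise results, see Gordon and Olshen (1984) on trees, and Bettinger et al. (2026), who obtain deviation bounds for Lipschitz regression functions.

We consider Theorem 4 of Raghavan et al. (2026), which asserts both pointwise convergence and convergence of the empirical loss. Its proof treats the conditional densities with Bernstein's inequality and the Borel–Cantelli lemma, the priors with the strong law, and the posterior with a Radon–Nikodym construction. It then applies bounded convergence to the loss. That last step needs a uniform bound on the histograms, which their pointwise convergence does not supply.

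Our proof rests on two observations. First, if the class counts are normalized by the total sample size, the priors never have to be estimated, and one exponential moment traps each histogram between two sequences with the same limit. Second, these histograms have total mass one, so Fatou's lemma gives the loss without any further probabilistic estimate.

The tools are classical. The exponential moment method is that of Bernstein and Chernoff (1952). Bounding nonnegative variables of mean at most one eventually by $n^2$ is a standard device in information theory (cf. Algoet and Cover, 1988). The two-sided use of Fatou's lemma is that of Pratt (1960), and is closely related to Scheffé (1947). Glick (1972, 1974) already passed from pointwise consistent density estimates to error rates. Our contribution is the short, self-contained argument obtained by combining these ideas.

Section 2 fixes the setting, and Section 3 contains the proof. Section 4 gives examples, and Section 5 concludes.

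## 2. Problem Formulation

We describe the true decision problem, then its empirical counterpart, and then the regularity conditions.

**Definition 1** *Let $(X,c)$ have law $\mathcal P$ on $S\times\{0,1\}$, where $S\subset\mathbb R^d$ is compact. Suppose that, given $c=i$, the variable $X$ has density $f^i$ with respect to Lebesgue measure $\lambda$. Put*

$$g^i=\mathcal P(c=i)f^i,\qquad f=g^0+g^1,\qquad S_+=\{x\in S: f(x)>0\},$$

*with $g^i=0$ if class $i$ has probability zero. Let $\eta=g^1/f$, with the convention $0/0=0$.*

The law $\mathcal P_X$ of $X$ has density $f$. Thus "$\mathcal P_X$-a.e." means "$\lambda$-a.e. on $S_+$".

Misclassifying a point of class 1 costs $a>0$, misclassifying a point of class 0 costs $b>0$, and a correct decision costs nothing. Write $l(C)$ for the expected cost of a measurable classifier $C:S\to\{0,1\}$, and set

$$l^\star=\inf_C l(C),\qquad \tau=\frac{b}{a+b},\qquad C^\star=\mathbf 1_{\{\eta\ge\tau\}},\qquad T=\{x\in S: ag^1(x)=bg^0(x)\}.$$

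Raghavan et al. print $a$ in the numerator of $\tau$. Their optimality condition $a\eta\ge b(1-\eta)$ gives the value above.

At stage $n$, an unlabeled sample $\mathcal D_n^1$ determines a finite partition $\{S_{n,h}\}_h$ of $S$. The algorithm that builds it is irrelevant here. We only take cell membership to be jointly measurable in the sample and the point, as it is for Voronoi cells of measurable codevectors.

The labeled sample $\mathcal D_n^2=\{(X_j,c_j)\}_{j=1}^n$ is i.i.d. with law $\mathcal P$ and is independent of $\mathcal D_n^1$. With $S_{n,x}$ the cell containing $x$, define

$$N^i_{n,x}=\sum_{j=1}^n\mathbf 1_{\{X_j\in S_{n,x},\,c_j=i\}},\qquad \widehat\eta_n(x)=\frac{N^1_{n,x}}{N^0_{n,x}+N^1_{n,x}},\qquad C_n^\star=\mathbf 1_{\{\widehat\eta_n\ge\tau\}}.$$

The empirical loss $l_n^\star$, written $l_n^\star(C_n^\star)$ by Raghavan et al., is the average cost of $C_n^\star$ on $\mathcal D_n^2$.

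**Problem 1** *Assume that the following conditions of Raghavan et al. (2026) hold with probability one.*

- *A1. Each $f^i$ is continuous on $S$, or has the Lebesgue differentiation property: its average over $S_{n,x}$ tends to $f^i(x)$ for a.e. $x\in S$.*
- *A2. $\max_h\operatorname{diam}(S_{n,h})\to0$ and $\min_h n\lambda(S_{n,h})\to\infty$.*
- *A3. The cells have regular shapes and volumes comparable to $1/\kappa_n$, where $\kappa_n\to\infty$ and $\kappa_n=o(n/\log n)$.*

*Show that $\widehat\eta_n$, $C_n^\star$ and $l_n^\star$ converge to their Bayes counterparts.*

A1 states the differentiation property in the form used by the original proof. Remark 5 covers its formulation in terms of balls.

The pointwise claims need their domains specified. The posterior is determined only on $S_+$, which is also where Raghavan et al. define it. The Bayes decision is determined only off $T$, and Section 4.1 shows that the decisions can fail to converge on $T$. If the Bayes classifier is unique up to Lebesgue null sets, then $\lambda(T)=0$ and both domains are almost all of $S$.

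## 3. Theoretical Results

Lemma 2 contains the only probabilistic estimate. Lemma 3 writes the true and empirical problems in the same form, and Theorem 4 passes to the limit. Neither lemma uses A1–A3.

Define the histogram, the corresponding cell average, and a scale parameter by

$$g_n^i(x)=\frac{N^i_{n,x}}{n\lambda(S_{n,x})},\qquad \bar g_n^i(x)=\frac{1}{\lambda(S_{n,x})}\int_{S_{n,x}}g^i\,d\lambda,\qquad t_n(x)=\sqrt{\frac{\log n}{n\lambda(S_{n,x})}}.$$

Cells of zero volume almost surely contain no labeled point, and on them we set all three quantities to zero. Let $f_n=g_n^0+g_n^1$.

**Lemma 2** *With probability one, at $\mathcal P_X$-a.e. $x$, for $i=0,1$ and all large $n$ with $t_n(x)>0$,*

$$\frac{1-e^{-t_n}}{t_n}\,\bar g_n^i-2t_n\;\le\; g_n^i\;\le\;\frac{e^{t_n}-1}{t_n}\,\bar g_n^i+2t_n. \tag{1}$$

**Proof** Fix $i$ and a sign, and put $s=\pm t_n(x)$ and $p=\int_{S_{n,x}}g^i\,d\lambda$. Given $\mathcal D_n^1$, these numbers are fixed and $N^i_{n,x}$ is binomial with parameters $n$ and $p$. Hence

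$$\mathbb E\big[e^{sN^i_{n,x}}\mid\mathcal D_n^1\big]=\big(1+p(e^s-1)\big)^n\le e^{np(e^s-1)}.$$

So $Z_n(x)=\exp\big(sN^i_{n,x}-np(e^s-1)\big)$ has mean at most one, and Tonelli's theorem gives

$$\mathbb E\int_S\sum_{n\ge1}\frac{Z_n(x)}{n^2}\,d\mathcal P_X(x)<\infty.$$

Almost surely, then, the series converges at $\mathcal P_X$-a.e. $x$, and at such $x$ we have $Z_n(x)\le n^2$ for all large $n$. Taking logarithms and dividing by $n\lambda(S_{n,x})$ yields

$$s\,g_n^i-(e^s-1)\,\bar g_n^i\le 2t_n^2.$$

The two signs give the two sides of (1). ■

**Lemma 3** *The function $\eta$ is a version of $\mathcal P(c=1\mid X=\cdot)$, and $C^\star$ minimizes $l$. Almost surely, $\widehat\eta_n=g_n^1/f_n$, $\int_S f_n\,d\lambda=1$, and*

$$l^\star=\int_S\min(ag^1,bg^0)\,d\lambda,\qquad l_n^\star=\int_S\min(ag_n^1,bg_n^0)\,d\lambda. \tag{2}$$

**Proof** For Borel $E\subset S$ we have $\int_E\eta\,d\mathcal P_X=\int_Eg^1\,d\lambda=\mathcal P(X\in E,c=1)$, which is the first claim. Next,

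$$l(C)=\int_S\big(ag^1\mathbf 1_{\{C=0\}}+bg^0\mathbf 1_{\{C=1\}}\big)\,d\lambda, \tag{3}$$

and $C^\star$ minimizes the integrand at every point.

Likewise, $C_n^\star$ selects the cheaper label in each cell. A cell with class counts $N^0,N^1$ therefore contributes $\min(aN^1,bN^0)/n$ to $l_n^\star$. The remaining identities follow because $g_n^i$ is constant on that cell and has integral $N^i/n$ there. ■

**Theorem 4** *Under A1–A3, with probability one,*

$$\widehat\eta_n\to\eta\ \text{ a.e. on }S_+,\qquad C_n^\star\to C^\star\ \text{ a.e. on }S\setminus T,\qquad l_n^\star\to l^\star.$$

**Proof** We work on the event of probability one on which the conditions and both lemmas hold. By A1 and A2, $\bar g_n^i\to g^i$ a.e.; in the continuous case this is because $|\bar g_n^i(x)-g^i(x)|\le\sup_{y\in S_{n,x}}|g^i(y)-g^i(x)|$. By A3, $t_n>0$ for large $n$ and $t_n^2=O(\kappa_n\log n/n)\to0$. Both bounds in (1) thus tend to $g^i$, so

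$$g_n^i\to g^i\quad\text{a.e. on }S_+,\qquad i=0,1. \tag{4}$$

Consequently $\widehat\eta_n=g_n^1/f_n\to g^1/f=\eta$ a.e. on $S_+$. Off $T$ we have $f>0$ and $\eta\ne\tau$. At almost every such point, $\widehat\eta_n$ is eventually on the same side of $\tau$ as $\eta$, that is, $C_n^\star=C^\star$.

For the loss, let $m$ and $m_n$ be the two integrands in (2). Both $m_n$ and $af_n-m_n$ are nonnegative. By (4), they converge a.e. on $S_+$ to $m$ and $af-m$, which vanish off $S_+$. Since $f$ and $f_n$ integrate to one, Fatou's lemma gives

$$l^\star\le\liminf_n l_n^\star,\qquad a-l^\star\le\liminf_n\,(a-l_n^\star).$$

Hence $l_n^\star\to l^\star$. ■

**Remark 5** One may instead read the differentiation condition as

$$r^{-d}\int_{B(x,r)}|f^i-f^i(x)|\,d\lambda\to0\quad\text{as }r\downarrow0,\ \text{for a.e. }x,$$

and regular shape as $\lambda(S_{n,h})\ge\gamma\operatorname{diam}(S_{n,h})^d$ for some $\gamma>0$. With $r=\operatorname{diam}(S_{n,x})$, we then have

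$$|\bar g_n^i(x)-g^i(x)|\le\gamma^{-1}r^{-d}\int_{B(x,r)}|g^i-g^i(x)|\,d\lambda\to0,$$

so the proof applies under this reading too. The condition on balls holds for every integrable function (Rudin, 1987, Theorem 7.7). For cells of this shape, A1 is therefore automatic.

**Remark 6** The proof needs only that, almost surely, $\bar g_n^i(x)\to g^i(x)$ and $n\lambda(S_{n,x})/\log n\to\infty$ at $\mathcal P_X$-a.e. $x$. It uses neither compactness nor uniformity over cells. The true loss also converges almost surely: by (3), Theorem 4 and dominated convergence,

$$l(C_n^\star)-l^\star=\int_{S\setminus T}|ag^1-bg^0|\,\mathbf 1_{\{C_n^\star\ne C^\star\}}\,d\lambda\to0.$$

## 4. Examples

The first example shows why $T$ must be excluded. The second applies the theorem to densities that need not be continuous or bounded.

### 4.1. Binary Classification

Let $X$ be uniform on $[0,1]$, let $c$ be an independent fair bit, and let $a=b=1$. Then A1 holds and $T=S$. Take any partitions satisfying A2 and A3, such as $\lceil\sqrt n\,\rceil$ equal intervals.

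Condition on the partition and on $X_1,\dots,X_n$. The vote in a nonempty cell is tied with probability at most $1/2$, so each label wins outright with probability at least $1/4$. For every fixed classifier $C$, it follows that

$$\mathbb E\,\lambda\{C_n^\star\ne C\}\ge\tfrac14\,\mathbb E\,\lambda\{f_n>0\}\to\tfrac14,$$

where the limit comes from (4). If $C_n^\star\to C$ a.e. with probability one, the left side would tend to zero by bounded convergence. The unqualified claim "$C_n^\star\to C^\star$ a.e. on $S$" is therefore false here, however $C^\star$ breaks ties. The posterior and both losses still converge.

### 4.2. Hybrid System Identification

The piecewise affine benchmark in Raghavan et al. (2026) has a regressor $r\in[-4,4]$, with one mode active on $(-1,2)$ and the other elsewhere. Suppose that the regressors are i.i.d. with a positive density, possibly unbounded, and that the mode labels $c=\mathbf 1_{\{-1<r<2\}}$ are observed.

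Intervals satisfy the shape condition of Remark 5 with $\gamma=1$. Theorem 4 therefore applies to all interval partitions satisfying A2 and A3. Here $\lambda(T)=0$ and $l^\star=0$. Almost surely, almost every regressor value is eventually assigned its true mode, and both losses tend to zero.

## 5. Conclusion and Future Work

The convergence theorem for VQ-based classifiers reduces to the two-sided bound (1) and the fact that the histograms have total mass one. Independence of the two samples is what makes the cell counts conditionally binomial. A natural next question is whether an equally short argument exists when the partition and the labels are learned from a single trajectory.

## References

P. H. Algoet and T. M. Cover. A sandwich proof of the Shannon–McMillan–Breiman theorem. *Annals of Probability*, 16(2):899–909, 1988.

J. S. Baras and A. LaVigna. Convergence of a neural network classifier. In *Advances in Neural Information Processing Systems*, pages 839–845, 1991.

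J. Bettinger, F. Portier, and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. *arXiv:2608.08360*, 2026.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

A. Gersho and R. M. Gray. *Vector Quantization and Signal Compression*. Kluwer, 1992.

N. Glick. Sample-based classification procedures derived from density estimators. *Journal of the American Statistical Association*, 67:116–122, 1972.

N. Glick. Consistency conditions for probability estimators and integrals of density estimators. *Utilitas Mathematica*, 6:61–74, 1974.

L. Gordon and R. A. Olshen. Almost surely consistent nonparametric regression from recursive partitioning schemes. *Journal of Multivariate Analysis*, 15:147–163, 1984.

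L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24(2):687–706, 1996.

C. N. Mavridis and K. H. Johansson. Real-time switched system identification with online deterministic annealing. *IEEE Transactions on Automatic Control*, 2025.

R. A. Olshen. Tree-structured regression and the differentiation of integrals. *Annals of Statistics*, 35(1):1–12, 2007.

J. W. Pratt. On interchanging limits and integrals. *Annals of Mathematical Statistics*, 31(1):74–77, 1960.

A. Raghavan, C. N. Mavridis, K. H. Johansson, and J. S. Baras. Convergence of vector quantization–based classifiers to the Bayes optimal classifier with applications to hybrid system identification. In *Learning for Dynamics and Control Conference*, PMLR 331:472–483, 2026.

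W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

H. Scheffé. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18(3):434–438, 1947.
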